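# A Sharp Threshold for Recovering Generic Patterns from Short Curves with Heteroscedastic Gaussian Errors

Claude

*Autonomous unpublished manuscript*

We observe $N$ curves at the same $m\ge3$ time points. Each curve is one of $K$ unknown patterns plus independent Gaussian errors, and has its own unknown variance function, restricted only by fixed positive lower and upper bounds. We ask how many patterns can be recovered at a polynomial rate when $N$ grows, $m$ stays fixed, and each cluster keeps a positive share of the curves. For Lebesgue almost every set of patterns, the answer is exactly $2^m+m-1$. Up to this number, a single estimator finds $K$ and estimates the patterns at rate $N^{-1/2}$, uniformly over the variance functions. From $K=2^m+m$ on, the number of patterns is not identifiable, and every estimator fails to have a polynomial rate almost everywhere, even if $K$ is known. For $K\le2^{m-2}$, the positive result holds for all patterns that take distinct values at each time point. Cluster sizes have a lower threshold: for almost every set of patterns, they can be estimated consistently if and only if $K\le2^m$.

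**Key words and phrases:** clustering multiple curves, heteroscedastic errors, incidental parameters, identifiability, normal scale mixtures, root-$N$ consistency.

## 1 Introduction

This paper asks how many underlying patterns can be discovered in a large collection of short curves when each curve has its own unknown variance function. The question comes from Serban (2008), who extended the CATS procedure of Serban and Wasserman (2005) to such errors. That method smooths the curves one at a time and clusters their estimated Fourier coefficients. Its theory lets the number $m$ of time points grow, although in its examples the larger quantity is the number $N$ of curves. When $m$ is fixed, there is one unknown variance for every observation, and none of them can be estimated consistently. This is an incidental parameter problem in the sense of Neyman and Scott (1948), with unknown memberships added.

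We treat independent Gaussian errors, $m\ge3$ common time points, and variances in a fixed interval. The curves in a cluster share one mean function, and each cluster has a non-vanishing share of the curves. For almost every choice of the $K$ patterns, we obtain the following picture.

| Number of patterns | Patterns | Cluster sizes |
|---|---|---|
| $K\le 2^m$ | rate $N^{-1/2}$, with $K$ unknown | consistently estimable |
| $2^m<K<2^m+m$ | rate $N^{-1/2}$, with $K$ unknown | not identifiable |
| $K\ge 2^m+m$ | no polynomial rate; $K$ not identifiable | not identifiable |

The positive results require no minimum ratio of separation to noise. The negative results hold however narrow the interval of variances is. When $K\le2^m$, we also classify the curves asymptotically as well as the best common rule built from the true patterns and variances.

Clustering theory for unequal variances, such as Chen and Zhang (2021) and Qing (2026), works with separations that grow relative to the noise. At a fixed separation, least squares clustering converges to pseudo-true patterns (Bonhomme and Manresa, 2015).

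The closest results we know that apply at a fixed separation use the moments $\mathbb E\prod_{j\in B}Y_j$, which do not involve the variances. For known $K$, these moments determine generic patterns and weights if $m\ge2\lceil\log_2K\rceil+1$ (Allman, Matias and Rhodes, 2009). They also do so if $m\ge5$ and $K\le\lfloor2^m/(m+1)\rfloor-1$ (Casarotti and Mella, 2019). A parameter count shows that they cannot go beyond $2^m/(m+1)$. Our threshold is larger by a factor of about $m+1$, and it is matched by a lower bound for all procedures.

Symmetry of the errors was used to identify mixtures by Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007). Butucea and Vandekerkhove (2014) exploit it through the characteristic function, as we do. These papers are univariate and assume one error law for all clusters, as do Xiang, Yao and Seo (2016) for normal scale mixtures. See also Holzmann, Munk and Gneiting (2006) on elliptical families. Le et al. (2026) and Nguyen and Nguyen (2026) trace the non-identifiability of infinite location-scale mixtures to the heat equation. Our counterexamples have the same origin, but they must be supported on finitely many prescribed locations.

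Sections 2 and 3 give the model and a transformation that removes the variances. Sections 4 to 6 state the theorems. The proofs are in the Appendix.

## 2 Model

Fix $m\ge3$. We observe

$$Y_{ij}=s_{z_i}(t_j)+\sigma_i(t_j)\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m,\tag{1}$$

where the $\epsilon_{ij}$ are independent $N(0,1)$ and $z_i\in\{1,\dots,K\}$. Write $\mu_k=(s_k(t_j))_{j\le m}$ for the $k$th pattern and $v_i=(\sigma_i^2(t_j))_{j\le m}$ for the variances of the $i$th curve.

A *configuration* is a list $\mu=(\mu_1,\dots,\mu_K)$ of distinct patterns. It is *tie-free* if $\mu_{kj}\ne\mu_{lj}$ for all $j$ and all $k\ne l$. "Almost every" refers to Lebesgue measure on $\mathbb R^{Km}$. Let $\operatorname{dist}(\mu,\mu')$ be the Euclidean distance minimized over relabelings, and set it to $\infty$ if the numbers of patterns differ.

The *design* $(z_i,v_i)_{i\le N}$ is unknown and nonrandom. For $0<\alpha<1/K$ and $0<a<b<\infty$, let $\mathcal D_N=\mathcal D_N(\alpha,a,b)$ be the set of designs in which every cluster has at least $\alpha N$ curves and every $v_i$ lies in $[a,b]^m$.

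A *parameter* $\eta=(\mu,\nu)$ consists of a configuration and nonzero measures $\nu_1,\dots,\nu_K$ with compact support in $(0,\infty)^m$, whose masses $\pi_k$ sum to one. It defines the law

$$P_\eta=\sum_{k=1}^K\int N(\mu_k,\operatorname{diag}v)\,d\nu_k(v).$$

A design gives the parameter with $\nu_k=N^{-1}\sum_{i:z_i=k}\delta_{v_i}$, and $P_\eta$ is then the average law of the curves. Conversely, if the pairs $(z_i,v_i)$ are drawn independently from $\nu$, the curves are independent with law $P_\eta$. Two parameters with the same law therefore cannot be told apart at any sample size.

## 3 Transformation

Let $u\circ x$ denote the coordinatewise product, and put $u^2=u\circ u$. The characteristic function of $P_\eta$ is

$$\Phi_\eta(u)=\sum_kA_k(u)e^{\mathrm i\langle\mu_k,u\rangle},\qquad A_k(u)=\int e^{-\langle v,u^2\rangle/2}\,d\nu_k(v)>0.\tag{2}$$

Let $\mathcal T$ be the real span of the $2^m$ functions $\prod_j\tau_j(\theta_j)$, where each $\tau_j$ is $\cos$ or $\sin$. For $p\in\mathcal T$, the function $y\mapsto p(u\circ y)$ is a combination of exponentials with frequencies $(\pm u_1,\dots,\pm u_m)$. Each $A_k$ takes the same value at all these frequencies, so

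$$\mathbb E_\eta\,p(u\circ Y)=\sum_kA_k(u)\,p(u\circ\mu_k).\tag{3}$$

We call $(p,u)$ an *annihilator* of $\mu$ if $p(u\circ\mu_k)=0$ for every $k$. An annihilator gives an estimating equation that holds for all variances and all memberships.

This suggests where the threshold lies. Up to scale, $p$ has $2^m-1$ free coefficients, and $u$ supplies $m$ more, so one can hope to solve $K$ equations when $K\le2^m+m-1$. The theorems show that this count is correct in both directions.

## 4 Estimation of the Patterns

Let $\hat\Phi(u)=N^{-1}\sum_ie^{\mathrm i\langle Y_i,u\rangle}$ and $\|f\|=\sup_{u\in\mathbb R^m}e^{-|u|}|f(u)|$. For an integer $L\ge1$, let $\mathcal H_L$ be the set of parameters with

$$K\le L,\quad|\mu_{kj}|\le L,\quad|\mu_{kj}-\mu_{lj}|\ge1/L\ \ (k\ne l),\quad\pi_k\ge1/L,\quad\operatorname{supp}\nu_k\subset[1/L,L]^m.$$

These sets are nested. They are compact when the measures carry the weak topology, and $\eta\mapsto\Phi_\eta$ is continuous on them for $\|\cdot\|$. We take any measurable $(\hat L,\hat\eta)$ that comes within 1 of minimizing

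$$\sqrt N\,\|\hat\Phi-\Phi_\eta\|+L\qquad\text{over }L\ge1,\ \eta\in\mathcal H_L.\tag{4}$$

This is a penalized minimum distance estimator, in the spirit of Chen and Kalbfleisch (1996). It does not use $K$, $\alpha$, $a$ or $b$. The first result shows that it recovers the patterns at the parametric rate.

**Theorem 1** *Let $m\ge3$. Suppose that either*

*(a) $K\le2^{m-2}$ and $\mu$ is any tie-free configuration, or*

*(b) $K<2^m+m$ and $\mu$ is tie-free and lies outside a null set that depends only on $K$ and $m$.*

*Then the following hold.*

1. *If $P_{(\mu,\nu)}=P_{(\mu',\nu')}$, where $\mu'$ is tie-free and has any number of patterns, then $\mu'=\mu$ up to order.*

2. *For all $\alpha,a,b$, the configuration $\hat\mu$ of $\hat\eta$ satisfies*

$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{\mathcal D_N}\ \mathbb P\left(\operatorname{dist}(\hat\mu,\mu)>MN^{-1/2}\right)=0.$$

In particular, the estimated number of patterns is correct with probability tending to one.

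Some restriction on ties is unavoidable. One pattern $\mu_1$ with uniformly distributed variances gives the same law as the three patterns $\mu_1$, $\mu_1+ce_1$, $\mu_1-ce_1$ with suitable variances. This follows from Lemma 6 in the Appendix with $q(u)=2\cos(cu_1)$.

## 5 Beyond the Threshold

The next result shows that both conclusions of Theorem 1 fail when one more pattern is present.

**Theorem 2** *Let $K\ge2^m+m$. There is a null set $\mathcal N\subset\mathbb R^{Km}$ such that the following hold for all $0<a<b$ and $0<\alpha<1/K$. All variances below lie in $[a,b]$.*

1. *Let $\eta$ have configuration $\mu\notin\mathcal N$, equal cluster sizes, and variances uniform on $[a,b]^m$. For every further point $x\in\mathbb R^m$, some parameter $\eta'$ with configuration $(\mu_1,\dots,\mu_K,x)$ satisfies $P_{\eta'}=P_\eta$.*

2. *Let $\tilde\mu$ be any sequence of estimators, which may use $K,\alpha,a,b$, and let $\kappa>0$. At most countably many $\mu\notin\mathcal N$ satisfy*
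$$\sup_{\mathcal D_N}\mathbb P\left(\operatorname{dist}(\tilde\mu,\mu)>N^{-\kappa}\right)\to0.$$

3. *If $K>2^m+m$ and $\mu\notin\mathcal N$, there is a parameter $\eta$ with configuration $\mu$ such that, for every $x$ near $\mu_K$, some $\eta'$ with configuration $(\mu_1,\dots,\mu_{K-1},x)$ satisfies $P_{\eta'}=P_\eta$.*

By part 1, heteroscedasticity alone can exactly imitate a small additional cluster with any prescribed pattern, including one far from all the true patterns.

## 6 Clustering

Let $f_k$ be the density of $\int N(\mu_k,\operatorname{diag}v)\,d\nu_k(v)$, where $\nu$ comes from the true design. Among all rules $\mathbb R^m\to\{1,\dots,K\}$ applied to every curve, the smallest expected fraction of misclassified curves is

$$R^*=1-\int\max_kf_k.$$

We assign curve $i$ to the cluster that maximizes $\hat f_k(Y_i)$, where $\hat f_k$ is computed from $\hat\eta$. Let $\hat R$ be the fraction of curves misclassified after the estimated patterns are matched to the true ones.

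**Theorem 3**

1. *Suppose that $\mu$ satisfies (a) or (b) of Theorem 1 and that $K\le2^m$. Then $\max_k|\hat\pi_k-\pi_k|$ and $\hat R-R^*$ tend to zero in probability, uniformly over $\mathcal D_N$.*

2. *Suppose that $K>2^m$. For almost every $\mu$ and all $0<a<b$, there are two parameters with configuration $\mu$ and variances in $[a,b]$ that have the same law and different cluster sizes.*

## 7 Example

With $m=3$ time points, ten generic patterns can be estimated at rate $N^{-1/2}$. Eleven cannot be estimated at any polynomial rate, and twelve are not identifiable even when their number is known. With nine or ten generic patterns, we can learn every pattern but cannot in general learn how many curves follow it.

The synthetic example in Serban (2008) has six patterns and 100 time points. By Theorem 1(a), any five time points at which six patterns take distinct values suffice to estimate those values at rate $N^{-1/2}$.

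## 8 Discussion

For generic patterns, unknown variance functions leave the parametric rate intact up to $2^m+m-1$ patterns and rule out every polynomial rate beyond that. Below the threshold, the patterns can be discovered without estimating any individual curve or variance function consistently.

The constants in Theorem 1 are not explicit. Near the threshold, the proof uses frequencies supplied by Kronecker's theorem, which may be very large. We make no claim that (4) can be minimized quickly.

Our clusters consist of curves with equal means, whereas clustering by Pearson correlation also allows each curve its own level and amplitude. Levels can be removed by differencing disjoint pairs of observations, which gives model (1) with $\lfloor m/2\rfloor$ time points. We have not determined the threshold for curve-specific amplitudes or for correlated errors.

## Appendix

Throughout, $C$ denotes a constant whose value may change.

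**Proof of Theorem 1:** We will prove part 1 together with the following local property.

(L) For all nonzero compactly supported measures $\nu_1,\dots,\nu_K$ and every $\Delta=(\Delta_1,\dots,\Delta_K)\ne0$, some annihilator $(p,u)$ of $\mu$ satisfies

$$\sum_kA_k(u)\,\langle u\circ\Delta_k,\nabla p(u\circ\mu_k)\rangle\ne0.\tag{5}$$

*Part 1 and (L) imply part 2.* We use a compactness argument of the kind in Chen (1995). We claim that for each $L$ there is $c>0$ such that

$$\|\Phi_\eta-\Phi_{\eta'}\|\ge c\min\{1,\operatorname{dist}(\mu,\mu')\}\tag{6}$$

whenever $\eta=(\mu,\nu)$ and $\eta'=(\mu',\nu')$ lie in $\mathcal H_L$.

Otherwise, take convergent sequences $\eta_n,\eta_n'$ along which the ratio of $\|\Phi_{\eta_n}-\Phi_{\eta_n'}\|$ to the minimum in (6) tends to zero. The two limits have the same law. By part 1, $\mu_n'$ eventually has $K$ patterns, and $\mu'_n\to\mu$ after relabeling. We may assume that $(\mu_n'-\mu)/|\mu_n'-\mu|\to\Delta$.

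For any annihilator, (3) vanishes at $\eta_n$, and hence is $o(|\mu_n'-\mu|)$ at $\eta_n'$. Divide by $|\mu_n'-\mu|$ and pass to the limit. The sum in (5), formed with the limit of $\nu_n'$, is then zero for every annihilator. This contradicts (L) and proves (6).

Now let $\eta$ come from a design in $\mathcal D_N$, so that $\eta\in\mathcal H_{L_0}$ for a fixed $L_0$. Put $F=\hat\Phi-\Phi_\eta$ and $Z=\sqrt N\|F\|$. On a unit cube,

$$\sup|F|\le\sum_{B\subset\{1,\dots,m\}}\int|\partial_BF|,$$

where $\partial_B=\prod_{j\in B}\partial_j$. Also,

$$\mathbb E|\partial_BF(u)|^2\le N^{-1}\max_i\mathbb E\prod_{j\in B}Y_{ij}^2\le C/N.$$

Summing over cubes with the weight $e^{-|u|}$ gives $\mathbb EZ\le C$, uniformly over designs. By (4),

$$\hat L\le Z+L_0+1,\qquad\sqrt N\|\Phi_{\hat\eta}-\Phi_\eta\|\le2Z+L_0+1.\tag{7}$$

Part 2 follows from (6), (7) and Markov's inequality.

The main tool for part 1 is that the functions $A_l$ are nearly proportional to each other on arbitrarily long tubes.

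**Lemma 1** *Let $\nu_l$, $l\in U$, be finitely many nonzero finite measures on $[0,V]^d$. Define $A_l$ as in (2), and let $w(u)=(A_l(u))_{l\in U}/\sum_lA_l(u)$. For almost every $\omega\in[-1,1]^d$ there is a probability vector $w^*$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for every $R$, some $u^0$ satisfies*

$$|w(u^0+\tau\omega+s)-w^*|\le\varepsilon\qquad\text{for all }0\le\tau\le R,\ |s|\le\delta.$$

**Proof of Lemma 1:** Let $\mathbb E_{l,u}$ be expectation under the probability measure proportional to $e^{-\langle v,u^2\rangle/2}d\nu_l(v)$. Put $\bar v_l(u)=\mathbb E_{l,u}v$, $X=u\circ(v-\bar v_l(u))$ and $F_l=\log A_l$. Then

$$F_l(u+s)=F_l(u)-\langle u\circ\bar v_l(u),s\rangle+\log\mathbb E_{l,u}e^{-\langle X,s\rangle-\langle v,s^2\rangle/2}.\tag{8}$$

We first find points at which the last term is well behaved. Let

$$Q_{ljn}(u)=\log\mathbb E_{l,u}e^{nX_j}+\log\mathbb E_{l,u}e^{-nX_j}.$$

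Both terms are nonnegative by Jensen's inequality, and (8) gives

$$Q_{ljn}(u)\le F_l(u+ne_j)+F_l(u-ne_j)-2F_l(u)+Vn^2.$$

Since $|\partial_jF_l|\le V|u_j|$, the integral of this second difference over $u_j\in[-T,T]$ telescopes to at most $2Vn^2(T+n)$. Thus $Q=\sum_{l,j}\sum_{n\ge1}2^{-n}Q_{ljn}$ satisfies

$$\int_{[-1,1]^d}Q(\tau\omega)\,d\omega\le C\qquad\text{for all }\tau\ge1.$$

Next let $S(\tau,\omega)=\sum_l\tau^2\operatorname{Var}_{l,\tau\omega}\langle v,\omega^2\rangle$. We have

$$\frac d{d\tau}\mathbb E_{l,\tau\omega}\langle v,\omega^2\rangle=-\tau\operatorname{Var}_{l,\tau\omega}\langle v,\omega^2\rangle,$$

so $\int_0^\infty S(\tau,\omega)\,d\tau/\tau\le C$. Integrating over $\omega$, we find $\tau_r\to\infty$ along which $S(\tau_r,\cdot)\to0$ in $L_1$ and almost everywhere. By Fatou's lemma, $\liminf_rQ(\tau_r\omega)<\infty$ for almost every $\omega$.

Fix an $\omega$ with both properties and with no zero coordinate. Pass to a subsequence $u_r=\tau_r\omega$ along which $Q$ is bounded. Under $\mathbb E_{l,u_r}$, every exponential moment of $X$ is then bounded in $r$. Along a further subsequence, $X$ converges in law to some $X_l$, and $\bar v_l(u_r)\to\bar v_l$. All coordinates of $u_r$ diverge, so $v\to\bar v_l$ in probability. Since $S\to0$, we have $\langle X_l,\omega\rangle=0$ almost surely. Hence (8) gives, locally uniformly in $s$,

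$$F_l(u_r+s)=\lambda_{l,r}(s)-\langle\bar v_l,s^2\rangle/2+h_l(s)+o(1).$$

Here $\lambda_{l,r}$ is the affine part of (8). The function $h_l(s)=\log\mathbb Ee^{-\langle X_l,s\rangle}$ is continuous and is unchanged by translation along $\omega$.

Along a further subsequence, each pair $l,l'$ is of one of two types.

* The difference $\lambda_{l,r}-\lambda_{l',r}$ converges to an affine function $\lambda$. Its gradient is then bounded, which forces $\bar v_l=\bar v_{l'}$. So $(F_l-F_{l'})(u_r+s)$ converges locally uniformly to $G=\lambda+h_l-h_{l'}$, and $G(s+\tau\omega)=G(s)+\gamma\tau$ for a constant $\gamma$.

* The norm of $\lambda_{l,r}-\lambda_{l',r}$ diverges, and the normalized difference converges to an affine function $\lambda\not\equiv0$. Then $(F_l-F_{l'})(u_r+s)\to\pm\infty$, with the sign of $\lambda(s)$, locally uniformly on $\{\lambda\ne0\}$.

Choose a closed ball $B$, with center $s_0$, that avoids the zero sets of the functions $\lambda$ of the second type. Each of them has a constant nonzero sign on $B+\tau\omega$ for all large $\tau$. Since $w_l=1/\sum_{l'}e^{F_{l'}-F_l}$, the limit

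$$W(s)=\lim_{\tau\to\infty}\lim_{r\to\infty}w(u_r+s+\tau\omega)$$

exists and is continuous on $B$. Both limits are uniform on $B$, and the inner one is also uniform on compact sets of large $\tau$.

Take $w^*=W(s_0)$. Given $\varepsilon$, choose $\delta$ by continuity of $W$, and choose $\tau'$ large. Given $R$, take $u^0=u_r+s_0+\tau'\omega$ with $r$ large. This proves Lemma 1.

We record a consequence for $d=1$.

(I) If the real numbers $x_l$ are distinct, the functions $A_l(u)e^{\mathrm ix_lu}$ are linearly independent.

Indeed, suppose that $\sum_lc_lA_l(u)e^{\mathrm ix_lu}\equiv0$, and discard the terms with $c_l=0$. Divide by $e^{\mathrm ix_ku}\sum_lA_l(u)$ and average over the segment in Lemma 1. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $c_kw_k^*=0$ for every remaining $k$. This is impossible for a probability vector $w^*$.

*Case (a).* For a set $J$ of coordinates, let $\mathcal T_J$ be the analogue of $\mathcal T$ in those coordinates.

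**Lemma 2** *If $\mu$ is tie-free and $K\le2^{|J|}$, then for almost every $u\in\mathbb R^J$ the $K$ functionals $p\mapsto p(u\circ\mu_k)$ on $\mathcal T_J$ are linearly independent.*

**Proof of Lemma 2:** The claim is equivalent to independence of the vectors $\bigotimes_{j\in J}(1,e^{s_j\mu_{kj}})$ with $s=2\mathrm iu$. Their minors are entire in $s$. So independence at one complex $s$ implies independence for almost every real $s$ and for almost every real $u$.

We use induction on $|J|$, the empty case being trivial. Pick $j\in J$ and a level $\xi$, different from all $\mu_{kj}$, that splits the patterns into two groups of size at most $2^{|J|-1}$. Fix the other coordinates of $s$ so that each group is independent in the other factors. An invertible linear map replaces the $j$th factor by $(1,e^{s_j(\mu_{kj}-\xi)})$. As $s_j\to+\infty$, its direction tends to $(1,0)$ on one group and to $(0,1)$ on the other. The limiting vectors are independent, which proves Lemma 2.

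Fix distinct coordinates $j$ and $c$, and let $J$ consist of the other $m-2$. For almost every $u_J$, Lemma 2 gives $p_1,\dots,p_K\in\mathcal T_J$ with $p_k(u\circ\mu_{k'})=1\{k=k'\}$.

To prove part 1, let $x$ be a pattern of $\mu'$. Suppose that $p\in\mathcal T_{J\cup\{j\}}$ vanishes at every $u\circ\mu_k$. The real and imaginary parts of $p\,e^{\mathrm i\theta_c}$ then give annihilators for every $u_c$. By (3),

$$\sum_lp(u\circ\mu_l')\,A_l'(u)\,e^{\mathrm iu_c\mu'_{lc}}=0\qquad\text{for all }u_c.$$

Applying (I) in the variable $u_c$ gives $p(u\circ x)=0$. The same holds for $p\in\mathcal T_J$, as we see by multiplying by $\cos\theta_j$ and taking $u_j=0$.

Apply this first to $p-\sum_kp(u\circ\mu_k)p_k$, with arbitrary $p\in\mathcal T_J$. We obtain

$$p(u\circ x)=\sum_kp_k(u\circ x)\,p(u\circ\mu_k).\tag{9}$$

Apply it next to $p_k\sin(\theta_j-u_j\mu_{kj})$, with arbitrary $u_j$. This shows that $p_k(u\circ x)=0$ unless $x_j=\mu_{kj}$.

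At most one $k$ satisfies $x_j=\mu_{kj}$, and one does, because the functional in (9) is nonzero. For this $k$, the evaluations on $\mathcal T_J$ at $u\circ x$ and $u\circ\mu_k$ are proportional. Thus $u_J\circ(x-\mu_k)_J\in\pi\mathbb Z^J$ for almost every $u_J$, and so $x$ agrees with $\mu_k$ in every coordinate except possibly $c$.

Repeat the argument with another $c$. Since $m\ge3$ and $\mu$ is tie-free, the same $k$ appears, and $x=\mu_k$. So $\mu'$ is a subconfiguration of $\mu$. It therefore satisfies (a), and exchanging the roles of $\mu$ and $\mu'$ proves part 1.

To prove (L), choose $k,j$ with $\Delta_{kj}\ne0$, and take $u_j\ne0$. For $p=p_k\sin(\theta_j-u_j\mu_{kj})e^{\mathrm i\theta_c}$, the sum in (5) has the form $\sum_lb_lA_l(u)e^{\mathrm iu_c\mu_{lc}}$. The coefficients $b_l$ do not depend on $u_c$, and $b_k=u_j\Delta_{kj}\ne0$. By (I), the sum is nonzero for some $u_c$. The real or imaginary part of $p$ then satisfies (5).

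*Case (b).* Let

$$\mathcal I=\{(p,\theta)\in\mathcal T\times(\mathbb R^m)^K:\ p(\theta^k)=0\text{ and }\nabla p(\theta^k)\ne0\text{ for all }k\}.$$

Call $(p,\theta)\in\mathcal I$ *regular* for $\mu$ if the linear map

$$\mathcal T\times\mathbb R^m\to\mathbb R^K,\qquad(q,s)\mapsto\left(q(\theta^k)+\langle s\circ\mu_k,\nabla p(\theta^k)\rangle\right)_{k\le K}\tag{10}$$

is onto.

**Lemma 3** *If $K<2^m+m$, then for almost every $\mu$ the regular points are dense in $\mathcal I$.*

**Proof of Lemma 3:** Let $K_0=\min(K,2^m-1)$, so that $K-K_0\le m$. Call a point of $\mathcal I$ *general* if the evaluations at $\theta^1,\dots,\theta^{K_0}$ are independent and every $\partial_jp(\theta^k)$ is nonzero.

At a general point, (10) is onto if we set $\mu_k=0$ for $k\le K_0$ and $\mu_{K_0+j}=e_j$. Some minor of (10) is therefore a nonzero polynomial in $\mu$, and the point is regular for almost every $\mu$. It suffices to show that general points are dense, since we can then use a countable dense set of them.

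Regard $p$ as a polynomial that is linear in each of $m$ pairs of indeterminates. A reducible $p$ is a product of forms in two complementary groups of pairs. This is a proper algebraic condition, so irreducible $p$ are dense. Nonsingular zeros persist under small changes of $p$, so we may assume that $p$ is irreducible.

Let $H$ be a nonempty relatively open subset of $\{p=0,\nabla p\ne0\}$. We claim that every $q\in\mathcal T$ vanishing on $H$ is a multiple of $p$. Say $\partial_1p\ne0$ somewhere on $H$, and write

$$p=p_1\cos\theta_1+p_2\sin\theta_1,\qquad q=q_1\cos\theta_1+q_2\sin\theta_1.$$

Then $p_1q_2=p_2q_1$ on an open set of $(\theta_2,\dots,\theta_m)$. By homogeneity, this holds as a polynomial identity. Irreducibility makes $p_1$ and $p_2$ nonzero and coprime, and comparing degrees proves the claim.

The function $\partial_jp$ lies in $\mathcal T$. It is not a real multiple of $p$, because $\partial_j^2p=-p$. By the claim, arbitrarily near each $\theta^k$ there is an open piece of $\{p=0\}$ on which no $\partial_jp$ vanishes. Again by the claim, the evaluations at the points of each piece span a space of dimension $2^m-1$. We can thus choose the first $K_0$ points successively so that their evaluations are independent. This proves Lemma 3.

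We now specify the null set in (b). We require that $\mu_{1j},\dots,\mu_{Kj}$ be linearly independent over $\mathbb Q$ for every $j$. We also require that Lemma 3 hold for $\mu$ and all its subconfigurations.

Let $\mathcal X\subset\mathbb R^m$ be a finite set that contains the $\mu_k$. A *distortion* is a map $\varphi(x)=(\varphi_j(x_j))_{j\le m}$, where $\varphi_j$ is a real-valued $\mathbb Q$-linear function on the $\mathbb Q$-span of $\{x_j:x\in\mathcal X\}$. Distortions form a finite-dimensional real vector space. By rational independence, the linear map $\varphi\mapsto\varphi(\mu)=(\varphi(\mu_k))_{k\le K}$ is onto, and hence open.

**Lemma 4** *For $\omega$ outside a null set that depends only on $\mathcal X$, the following holds. Let $(p,\varphi(\mu))$ be regular and let $\delta>0$. There is $R$ such that, for every $u^0$, some annihilator $(p',u)$ of $\mu$ satisfies*

$$u=u^0+\tau\omega+s,\qquad0\le\tau\le R,\qquad|s|\le\delta,\qquad|p'-p|\le\delta,$$

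*and $u\circ x$ is within $\delta$ of $\varphi(x)$ modulo $2\pi$ for all $x\in\mathcal X$.*

**Proof of Lemma 4:** Let $(\beta_{jr})_r$ be a $\mathbb Z$-basis of the group generated by $\{x_j:x\in\mathcal X\}$. For almost every $\omega$, the numbers $\omega_j\beta_{jr}$ are rationally independent. By Kronecker's theorem, the linear flow on the torus with these frequencies is dense. All its orbit segments of a given length are translates of each other. So, for $R$ large, every segment of length $R$ passes as close as we wish to the point $(\varphi_j(\beta_{jr}))_{j,r}$.

This gives $\tau\in[0,R]$ for which $(u^0+\tau\omega)\circ x$ is as close as we wish to $\varphi(x)$ modulo $2\pi$, for all $x\in\mathcal X$. Since (10) is onto, the implicit function theorem solves the equations $p'(\theta^k+s\circ\mu_k)=0$ with $(p',s)$ near $(p,0)$ whenever $\theta$ is near $\varphi(\mu)$. Take $\theta^k=(u^0+\tau\omega)\circ\mu_k$ modulo $2\pi$. This proves Lemma 4.

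To prove (L), choose $\omega$ as in Lemma 4 with $\langle\omega,\Delta_k\rangle\ne0$ whenever $\Delta_k\ne0$. Let $p=\sin(\theta_1+\dots+\theta_m)\in\mathcal T$. Choose each $\theta^k$ to be $0$ or $\pi e_1$ so that

$$\langle\omega\circ\Delta_k,\nabla p(\theta^k)\rangle>0\qquad\text{whenever }\Delta_k\ne0.$$

By Lemma 3, these strict inequalities also hold at a regular point. Apply Lemma 4 there, with $u^0=\omega$ and $\delta$ small. Then $u/(1+\tau)$ is close to $\omega$, so every term of (5) with $\Delta_k\ne0$ is positive.

To prove part 1, let $U$ index the patterns of $\mu'$ that are not patterns of $\mu$, and suppose that $U$ is nonempty. By (3), every annihilator of $\mu$ satisfies

$$\sum_{l\in U}A_l'(u)\,p(u\circ\mu_l')=0.$$

Let $\mathcal X$ consist of the patterns of both configurations. Choose $\omega$ for which Lemma 4 holds and Lemma 1 holds for $(\nu'_l)_{l\in U}$. Lemma 4 places annihilators inside the tubes of Lemma 1. Dividing by $\sum_{l\in U}A'_l(u)$ and letting $\varepsilon,\delta\to0$, we obtain

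$$\sum_{l\in U}w_l^*\,p(\varphi(\mu_l'))=0\tag{11}$$

whenever $(p,\varphi(\mu))$ is regular. By Lemma 3 and openness, (11) holds whenever $(p,\varphi(\mu))\in\mathcal I$.

Fix $k$. Take $\varphi_1(y)=sy$, $\varphi_3(y)=ry$, and $\varphi_j=0$ for $j>3$. Let $\varphi_2$ and $\beta$ satisfy $\varphi_2(\mu_{k'2})=\beta$ for all $k'\ne k$. Put

$$p(\theta)=\sin(\theta_1-s\mu_{k1})\,\sin(\theta_2-\beta)\,\cos(\theta_3-\gamma)\prod_{j>3}\cos\theta_j.$$

For a dense set of values of $(s,r,\gamma,\varphi_2(\mu_{k2}))$, exactly one factor vanishes at each point of $\varphi(\mu)$, so $(p,\varphi(\mu))\in\mathcal I$. By continuity, (11) holds for all values.

Take $\gamma=0$ and $\gamma=\pi/2$. The functions $r\mapsto e^{\mathrm ir\mu'_{l3}}$ are independent because $\mu'$ is tie-free. For any $x=\mu_l'$ with $w_l^*>0$, it follows that

$$\sin\big(s(x_1-\mu_{k1})\big)\,\sin\big(\varphi_2(x_2)-\beta\big)=0.$$

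Let $H_{kj}$ be the affine hull over $\mathbb Q$ of $\{\mu_{k'j}:k'\ne k\}$, which is empty if $K=1$. If $x_2\notin H_{k2}$, we can choose $(\varphi_2,\beta)$ to make the second sine nonzero. The choice of coordinates was arbitrary. So for all $k$ and all $j\ne j'$,

$$x_j=\mu_{kj}\qquad\text{or}\qquad x_{j'}\in H_{kj'}.\tag{12}$$

Rational independence gives $\bigcap_kH_{k2}=\emptyset$, so (12) yields a $k$ with $x_1=\mu_{k1}$. Then $x_1\notin H_{k1}$, and (12) gives $x_j=\mu_{kj}$ for all $j\ne1$. Thus $x=\mu_k$, which contradicts $l\in U$.

Hence $\mu'$ is a subconfiguration of $\mu$. It satisfies (b), and exchanging the roles of $\mu$ and $\mu'$ completes the proof of Theorem 1.

**Proof of Theorem 2:** For $x\in\mathbb R^m$ and $u\in\mathbb C^m$, define

$$M(x,u)=\bigotimes_{j=1}^m\left(\cos(x_ju_j),\ \frac{\sin(x_ju_j)}{u_j}\right)\in\mathbb C^{2^m}.$$

Its bilinear product with $\bigotimes_j(1,\mathrm iu_j)$ is $e^{\mathrm i\langle x,u\rangle}$. Let $\mathcal E$ be the ring of entire functions of $u$ that are even in each variable, real on $\mathbb R^m$, and bounded by $Ce^{C|u|}$ for some $C$. The entries of $M(x,\cdot)$ lie in $\mathcal E$.

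The first step shows that above the threshold there are no nontrivial annihilators, even at complex frequencies, and bounds how nearly one can occur.

**Lemma 5** *If $K\ge2^m+m$, then for almost every $\mu$ there is $C$ such that*

$$\max_k|p^{\mathsf T}M(\mu_k,u)|\ge e^{-C(1+|u|)}$$

*for all $u\in\mathbb C^m$ and all unit vectors $p\in\mathbb C^{2^m}$.*

**Proof of Lemma 5:** Call a set or function *definable* if it is first-order definable in the real field expanded by the real analytic functions restricted to compact boxes. We use two facts (van den Dries, 1986; van den Dries and Miller, 1996).

* A definable function of $T\in\mathbb R$ is bounded by a power of $T$ as $T\to\infty$.
* The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals.

*A local family.* Fix an integer $L\ge1$ and a set $J\subset\{1,\dots,m\}$, and let $n=Km$. Write $\mu=x+hy$ and $u=u^0+s$, with $y\in[0,1]^n$ and $|s_j|\le1$. Then

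$$e^{\mathrm i\mu_{kj}u_j}=\zeta_{kj}\exp\left(\mathrm ix_{kj}s_j+\mathrm ihy_{kj}(u_j^0+s_j)\right),\qquad\zeta_{kj}=e^{\mathrm ix_{kj}u^0_j}.\tag{13}$$

For $j\notin J$, express the $j$th factor of $M(\mu_k,u)$ through the right side of (13), and now treat $\zeta_{kj}$ as a free nonzero complex parameter. Leave the factors with $j\in J$ unchanged. Call the result $M_k(\lambda,y_k,s)$, where $\lambda=(x,u^0,h,\zeta)$.

For $T\ge2$, let $\Lambda_T$ be the compact set of $\lambda$ with

$$|x_{kj}|\le L,\qquad T^{-1}\le h\le1,\qquad h|u_j^0|\le1,\qquad T^{-1}\le|\zeta_{kj}|\le T,$$

and with $|u^0_j|\le2$ for $j\in J$ and $|u_j^0|\ge2$ for $j\notin J$. Define

$$D(\lambda,y)=\min_{|p|=1,\ |s_j|\le1}\ \max_k|p^{\mathsf T}M_k(\lambda,y_k,s)|.$$

Every transcendental function here has an argument bounded independently of $T$. So $D$ is continuous and definable on $\bigcup_T\Lambda_T\times[0,1]^n$.

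*The zero set of $D(\lambda,\cdot)$ is null.* We lower the dimension one equation at a time, as in Sontag (2002). The pair $([p],s)$ lies in the complex manifold $\mathbb P^{2^m-1}(\mathbb C)\times\{|s_j|<2\}$, whose dimension $2^m-1+m$ is less than $K$.

For a fixed pair, the function $y_k\mapsto p^{\mathsf T}M_k$ is real analytic. It is not identically zero, since the two entries of each factor are independent functions of $y_{kj}$. Given an analytic subset of the manifold, pick one point on each of its countably many irreducible components. For almost every $y_k$, the equation $p^{\mathsf T}M_k=0$ fails at all these points, so imposing it lowers the dimension. After $K$ steps no solution remains. Fubini's theorem proves the assertion.

*A quantitative version.* Let $\varepsilon(T)$ be the minimum of $\max_{y\in B}D(\lambda,y)$ over $\lambda\in\Lambda_T$ and over closed axis-parallel cubes $B\subset[0,1]^n$ of side $1/T$. This function is definable, and it is positive by compactness and the previous step. Hence $\varepsilon(T)\ge T^{-A}$ for some $A$ and all large $T$.

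For $\lambda\in\Lambda_T$, define

$$E_0=\{y\in[0,1]^n:D(\lambda,y)<\varepsilon(T)\},\qquad E_r=\{y:y+[0,1/T]e_r\subset E_{r-1}\},\quad r\le n.$$

The set $E_0$ contains no cube of side $1/T$, so $E_n$ is empty. Each line parallel to $e_r$ meets $E_{r-1}$ in a number of points and intervals that is bounded independently of $\lambda$ and $T$. Passing to $E_r$ removes length at most $1/T$ from each interval. Therefore $E_0$ has volume at most $C/T$.

*Conclusion.* Let $R$ be a large integer. Divide $[-L,L]^n$ into cubes of side $h=1/R$. Cover $\{\max_j|u_j|\le R\}$ by $O(R^{2m})$ unit polydiscs with centers $u^0$ in that set. With the true values of $\zeta$, each resulting $\lambda$ lies in $\Lambda_T$ for $T=e^{LR}$ and one of the finitely many sets $J$.

Consider the set of $\mu\in[-L,L]^n$ for which $\max_k|p^{\mathsf T}M(\mu_k,u)|<e^{-ALR}$ for some unit $p$ and some $u$ with $\max_j|u_j|\le R$. By the previous step, its measure is at most $CR^{2m}e^{-LR}$. These bounds are summable in $R$. The Borel–Cantelli lemma, applied for each $L$, proves Lemma 5.

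Let $\mathcal N$ consist of the $\mu$ with ties and those for which Lemma 5 fails. If $K>2^m+m$, include also those for which it fails on the first $K-1$ patterns.

Fix $\mu\notin\mathcal N$, and let $\mathbf M(u)$ be the $2^m\times K$ matrix with columns $M(\mu_k,u)$. By Lemma 5 and the Cauchy–Binet formula, its maximal minors satisfy

$$\sum_I|\det\mathbf M_I(u)|^2=\det(\mathbf M\mathbf M^*)\ge e^{-C(1+|u|)}.$$

Theorem 1 of Hörmander (1967) states that finitely many entire functions $F_I$ of exponential type on $\mathbb C^m$ generate the ring of all such functions if $\sum_I|F_I(u)|\ge ce^{-C|u|}$ for some $c,C>0$. Hence $\sum_IG_I\det\mathbf M_I=1$ for some $G_I$ of exponential type.

Summing the adjugates of the $\mathbf M_I$, padded with zero rows and weighted by the $G_I$, gives a right inverse $\mathbf Q(u)$ of $\mathbf M(u)$ of exponential type. Average $\mathbf Q$ over sign changes of the $u_j$, and then with $\overline{\mathbf Q(\bar u)}$. It remains a right inverse, and its entries now lie in $\mathcal E$. Thus, for every $x\in\mathbb R^m$,

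$$e^{\mathrm i\langle x,u\rangle}=\sum_kq^x_k(u)\,e^{\mathrm i\langle\mu_k,u\rangle},\qquad q^x=\mathbf Q\,M(x,\cdot)\in\mathcal E^K.\tag{14}$$

For $x,x'$ in a bounded set, we also have $|q^x(u)-q^{x'}(u)|\le C|x-x'|e^{C|u|}$.

The next lemma turns these multipliers into changes of the variance distributions. It uses the series of Tychonoff (1935). Let

$$g_0(y)=\exp\{-(y-a)^{-2}-(b-y)^{-2}\}\quad\text{for }a<y<b,$$

and let $g_0=0$ elsewhere. Let $g$ be the probability density proportional to $\prod_jg_0(v_j)$. For any integrable $f$ on $[a,b]^m$, write $\mathcal Af(u)=\int e^{-\langle v,u^2\rangle/2}f(v)\,dv$.

**Lemma 6** *Let $q\in\mathcal E$ satisfy $|q(u)|\le Be^{C_0|u|}$. There is a real function $g_q$ on $[a,b]^m$ with $\mathcal Ag_q=q\,\mathcal Ag$. For every $\varepsilon\in(0,1)$, it satisfies $|g_q|\le CBg^{1-\varepsilon}$, where $C$ depends only on $\varepsilon,C_0,a,b,m$.*

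**Proof of Lemma 6:** Write $q(u)=\sum_{n\in\mathbb N^m}q_nu^{2n}$. Cauchy's estimate gives

$$|q_n|\le B\prod_j\frac{(eC_0)^{2n_j}}{(2n_j)!}.$$

Let $h(y)$ be the distance from $y\in(a,b)$ to $\{a,b\}$. For $\gamma=\gamma(\varepsilon)$ small enough, $|g_0(\zeta)|\le g_0(y)^{1-\varepsilon/2}$ on the complex disc $|\zeta-y|\le\gamma h(y)$. Hence

$$|g_0^{(r)}(y)|\le r!\,(\gamma h(y))^{-r}g_0(y)^{1-\varepsilon/2}.$$

Define $g_q=\sum_nq_n2^{|n|}\partial^ng$. Since $r!/(2r)!\le1/r!$ and $g_0\le e^{-1/h^2}$, the sum of the absolute values of the terms is at most

$$CB\prod_je^{C/h(v_j)}g_0(v_j)^{1-\varepsilon/2}\le CBg^{1-\varepsilon}.$$

Integration by parts gives $\mathcal A(2^{|n|}\partial^ng)=u^{2n}\mathcal Ag$. Dominated convergence proves Lemma 6.

*Part 1.* Give the new pattern $x$ the measure with density $\gamma g$, and subtract $\gamma g_{q_k^x}$ from the constant density of $\nu_k$. The functions $g_{q^x_k}$ are bounded, so these densities remain positive for small $\gamma>0$. By (2), (14) and Lemma 6, the characteristic function is unchanged. Setting $u=0$ shows that the total mass is still one.

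*Part 3.* Let $\nu_k$ be uniform with mass $1/K$ for $k<K$, and let $\nu_K$ have density $g/K$. Use (14) for the first $K-1$ patterns, and put $r=q^x-q^{\mu_K}$. Move $\mu_K$ to $x$, and subtract $g_{r_k}/K$ from the density of $\nu_k$ for each $k<K$. The characteristic function is unchanged. Since $\sup|g_{r_k}|\le C|x-\mu_K|$, these densities remain positive for $x$ near $\mu_K$.

*Part 2.* Let $\mu'$ be at a small distance $\delta$ from $\mu$, and let $\eta'$ have configuration $\mu'$ with all densities equal to $g/K$. Put $r=\sum_l(q^{\mu_l'}-q^{\mu_l})$. By (14) and Lemma 6, $P_{\eta'}$ equals the signed mixture with configuration $\mu$ and densities $(g+g_{r_k})/K$, where $|g_{r_k}|\le C\delta g^{1-\varepsilon}$.

These densities can be negative only where $g^\varepsilon<C\delta$, and there $|g_{r_k}|\le(C\delta)^{1/\varepsilon}$. Delete their negative parts and renormalize. This gives a parameter $\eta$ with configuration $\mu$, cluster sizes $1/K+O(\delta)$, and

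$$\|P_\eta-P_{\eta'}\|_{TV}\le C_\varepsilon\,\delta^{1/\varepsilon}\qquad\text{for every }\varepsilon\in(0,1).\tag{15}$$

Suppose that the set in part 2 is uncountable. Then for some $n$ there is an uncountable subset $G$ on which the displayed supremum is at most $1/5$ for all $N\ge n$. The set $G$ contains one of its accumulation points $\mu$. Take $\mu'\in G$ with $0<\delta=\operatorname{dist}(\mu,\mu')\to0$, and let $N=\lceil(3/\delta)^{1/\kappa}\rceil$.

Draw the design at random from $\eta$ or from $\eta'$. In both cases it lies in $\mathcal D_N$ with probability tending to one, because $\alpha<1/K$. The events

$$\{\operatorname{dist}(\tilde\mu,\mu)\le N^{-\kappa}\}\qquad\text{and}\qquad\{\operatorname{dist}(\tilde\mu,\mu')\le N^{-\kappa}\}$$

are disjoint. They have probability at least $4/5-o(1)$ under $P_\eta^{\otimes N}$ and $P_{\eta'}^{\otimes N}$ respectively. But (15) with $\varepsilon<\min(\kappa,1)$ shows that the total variation distance between these product laws tends to zero. This contradiction completes the proof of Theorem 2.

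**Proof of Theorem 3:** *Part 1.* By Theorem 1, the law $P_\eta$ determines $\mu$ among tie-free configurations. By (3) and Lemma 2 with $J=\{1,\dots,m\}$, it then determines each $A_k(u)$ for almost every $u$. Uniqueness of Laplace transforms shows that it determines each $\nu_k$.

By compactness, it suffices to consider a sequence of designs whose parameters $\eta_N$ converge to some $\eta$. By (7), compactness of $\mathcal H_L$, and the identifiability just shown, $\hat\eta\to\eta$ in probability after relabeling. This proves the claim about the cluster sizes.

On $\mathcal H_L$, the maps $\eta\mapsto f_k$ are continuous in both the supremum norm and $L_1$. Let $f_k^\eta$ be the limiting densities, and let $G_\varepsilon$ be the set where two of them differ by at most $\varepsilon$. The $f_k^\eta$ are real analytic. They are distinct, since $f_k^\eta/\pi_k$ has mean $\mu_k$. Hence $P_\eta(G_\varepsilon)\to0$ as $\varepsilon\to0$.

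With probability tending to one, our rule agrees outside $G_\varepsilon$ with the fixed rule $\arg\max_kf_k^\eta$. By Chebyshev's inequality, the fraction of curves in $G_\varepsilon$ tends in probability to $P_\eta(G_\varepsilon)$. Likewise, the fraction misclassified by the fixed rule tends to $1-\int\max_kf_k^\eta$, which is also the limit of $R^*$. Letting $\varepsilon\to0$ proves part 1.

*Part 2.* For $k\le2^m+1$, put

$$q_k(u)=(-1)^k\det\big[M(\mu_l,u)\big]_{l\le2^m+1,\ l\ne k}\in\mathcal E,$$

and put $q_k=0$ for larger $k$. Cramer's rule gives $\sum_kq_k(u)M(\mu_k,u)=0$, and hence $\sum_kq_k(u)e^{\mathrm i\langle\mu_k,u\rangle}=0$.

Since $M(x,0)=\bigotimes_j(1,x_j)$, the value $q_1(0)$ is a polynomial in $\mu$. It is nonzero when $\mu_2,\dots,\mu_{2^m+1}$ are the vertices of the unit cube, and therefore for almost every $\mu$.

Start from equal cluster sizes and uniform variances. Add $\gamma g_{q_k}$ to the density of $\nu_k$, with $\gamma>0$ small. By Lemma 6, the densities stay positive and the law is unchanged, while $\pi_1$ changes by $\gamma q_1(0)\ne0$. This completes the proof of Theorem 3.
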